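# A short proof of asymptotic linearity for a local von Mises estimator of the inter-arrival time density of Markov renewal processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greenwood, Schick and Wefelmeyer (2011) showed that a local von Mises statistic estimates the inter-arrival time density of a Markov renewal process at the parametric rate. In their model the embedded chain is stationary and uniformly ergodic, and each inter-arrival time is a known power of the jump size times an independent factor. We give a short, self-contained proof of their pointwise stochastic expansion, under their regularity conditions on the densities, the kernel and the bandwidth (with a misprinted exponent corrected). The proof conditions on the embedded chain and applies the law of total variance. It needs no Hoeffding decomposition and no martingale argument.

*AMS 2020 subject classifications.* Primary: 62G07, 62M05; secondary: 62G20.

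*Keywords.* Local von Mises statistic, conditional variance, sample splitting, uniform ergodicity.

## 1 Introduction

Suppose a Markov renewal process on the real line is observed at its jump times $T_0,\dots,T_n$, with states $X_0,\dots,X_n$. The embedded chain is taken to be stationary, with marginal density $p_1$ and transition density $q$. The inter-arrival times $V_j=T_j-T_{j-1}$ follow the multiplicative model

$$V_j=Z_jW_j,\qquad Z_j=|X_j-X_{j-1}|^\alpha .$$

Here $\alpha>0$ is known, and $W_1,W_2,\dots$ are positive i.i.d. random variables, independent of the chain. We denote the densities of $W_j$, $Z_j$ and $V_j$ by $g$, $h$ and $\varrho$, and put $f_s(t)=f(t/s)/s$ for $s>0$.

Both factors of $V_j$ can be computed from the data, and every product $Z_iW_j$ has density $\varrho$. With a kernel $k$ and a bandwidth $b=b_n$, this suggests estimating $\varrho(v)$ at a point $v>0$ by the *local von Mises statistic*

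$$\hat\varrho(v)=\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^n k_b(v-Z_iW_j).\tag{1.1}$$

Estimators of this type go back to Frees (1994) in the i.i.d. case; see also Giné and Mason (2007). The estimator (1.1) is due to Greenwood, Schick and Wefelmeyer (2011). For a uniformly ergodic chain, and under the regularity conditions recalled in Theorem 1 below, they obtain the expansion

$$\hat\varrho(v)=\varrho(v)+\frac1n\sum_{j=1}^n\big(h_{W_j}(v)-\varrho(v)+g_{Z_j}(v)-\varrho(v)\big)+o_P(n^{-1/2}).\tag{1.2}$$

Their proof starts from the Hoeffding decomposition. The second moment of the degenerate term is reduced to that of a single average, which is split into a martingale and an additive functional of the chain. These two parts are bounded separately, and the smoothing is then removed from the two linear terms.

The aim of this note is to obtain (1.2) from a single variance calculation. Write

$$\hat\varrho(v)=\frac1n\sum_{j=1}^n\hat H(W_j),\qquad \hat H(w)=\frac1n\sum_{i=1}^n k_b(v-Z_iw).$$

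Then $\hat H(w)$ is an ordinary kernel estimator of $h_w(v)$, and it is independent of the points $W_j$ at which it is evaluated. The model thus provides a sample split at no cost, and all that is needed of $\hat H$ is mean square consistency, without a rate. No degenerate term appears, and the dependence in the chain enters through one inequality for ordinary averages.

The tools are classical. Conditioning on an independent sample is the sample splitting argument of Bickel (1982) and Schick (1986); for recent accounts see Newey and Robins (2018) and Kennedy (2022). The covariance bound that we use is a form of the inequality for $\varphi$-mixing sequences, see Ibragimov (1962) and Billingsley (1968, Section 20), and the geometric rate of uniform ergodicity is in Meyn and Tweedie (1993, Chapter 16). We prove the required versions below. Two related arguments retain the degenerate term. Dedecker and Saulière (2016) bound it for the Mann–Whitney statistic by conditioning on one of two independent time series. Schick and Wefelmeyer (2013, Section 2) bound it by the Cauchy–Schwarz inequality for a convolution of two kernel estimators, with i.i.d. data and $nb^2\to\infty$.

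Section 2 contains the theorem and its proof. It also explains why the bandwidth condition $nb^{2\alpha}\to0$, printed in the version of the original theorem that we consulted, must be read as $nb^{2\xi}\to0$, with $\xi$ the Hölder exponent of $\varrho$.

## 2 Result

Let $\|\cdot\|$ denote the supremum norm and the corresponding operator norm. For bounded measurable $f$ set

$$Qf(x)=\int q(x,y)f(y)\,dy,\qquad \Pi f=\int p_1(y)f(y)\,dy,$$

and let $D_m=\|Q^m-\Pi\|$ for $m\ge0$. *Uniform ergodicity* of the embedded chain means that $D_m\to0$.

Since $h_w$ is the density of $Z_1w$ and $g_z$ is the density of $zW_1$, we have

$$\varrho(t)=E[h_{W_1}(t)]=E[g_{Z_1}(t)],\qquad t>0.$$

We call $\varrho$ *Hölder at $v$ with exponent $\xi$* if there is an $L$ with $|\varrho(t)-\varrho(v)|\le L|t-v|^\xi$ for all $t$ near $v$. The remainder in (1.2) is

$$\Delta_n=\hat\varrho(v)-\frac1n\sum_{j=1}^n\big(h_{W_j}(v)+g_{Z_j}(v)\big)+\varrho(v).$$

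Its expectation is the bias of the estimator,

$$E[\Delta_n]=\int\big(\varrho(v-bu)-\varrho(v)\big)k(u)\,du.\tag{2.1}$$

**Theorem 1.** *Fix $v>0$. Assume that the stationary embedded chain is uniformly ergodic, and that $tg(t)$ and $th(t)$ are bounded continuous functions of $t>0$. Let $k$ be a bounded density vanishing outside $[-1,1]$, and let $b\to0$ and $nb\to\infty$. Then*

$$n\operatorname{Var}\Delta_n\to0.$$

*If, in addition, $\varrho$ is Hölder at $v$ with exponent $\xi>1/2$ and $nb^{2\xi}\to0$, then $nE[\Delta_n^2]\to0$. In particular, the expansion (1.2) holds.*

**Proof.** We first show that there is a constant $C$ such that, for all $n$ and all bounded measurable $f$,

$$\operatorname{Var}\Big(\frac1n\sum_{i=1}^nf(Z_i)\Big)\le\frac Cn\,\|f\|\,E|f(Z_1)|.\tag{2.2}$$

From $Q\Pi=\Pi Q=\Pi^2=\Pi$ we get $Q^{l+m}-\Pi=(Q^l-\Pi)(Q^m-\Pi)$, and hence $D_{l+m}\le D_lD_m$. As $D_m<1$ for some $m$, the sequence $D_m$ is summable. Put $\bar f(x)=\int q(x,y)f(|y-x|^\alpha)\,dy$, so that $\|\bar f\|\le\|f\|$ and $\Pi\bar f=E[f(Z_1)]$. By the Markov property, $E(f(Z_{m+2})\mid X_0,X_1)=Q^m\bar f(X_1)$ for $m\ge0$. Therefore

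$$\big|\operatorname{Cov}(f(Z_1),f(Z_{m+2}))\big|=\big|E[f(Z_1)\,(Q^m-\Pi)\bar f(X_1)]\big|\le D_m\|f\|\,E|f(Z_1)|.$$

Also $\operatorname{Var}f(Z_1)\le\|f\|\,E|f(Z_1)|$. Summing the covariances gives (2.2) with $C=1+2\sum_{m\ge0}D_m$.

Next, for $w,z>0$, let

$$H(w)=E[k_b(v-Z_1w)]=\int h_w(v-bu)k(u)\,du,$$

$$G(z)=E[k_b(v-zW_1)]=\int g_z(v-bu)k(u)\,du.$$

We have $h_w(t)=t^{-1}(t/w)h(t/w)$, and likewise for $g_z(t)$. Hence one constant $c$ bounds $h_w(t)$ and $g_z(t)$ for all $t\ge v/2$ and all $w,z>0$. Take $n$ so large that $b\le v/2$. Then $H$ and $G$ take values in $[0,c]$. By continuity, $H(w)\to h_w(v)$ and $G(z)\to g_z(v)$ for all $w,z>0$, and bounded convergence yields

$$\varepsilon_n=E[(H(W_1)-h_{W_1}(v))^2]\to0,\qquad \delta_n=E|G(Z_1)-g_{Z_1}(v)|\to0.\tag{2.3}$$

Now condition on $X=(X_0,\dots,X_n)$ in

$$\Delta_n=\frac1n\sum_{j=1}^n\big(\hat H(W_j)-h_{W_j}(v)\big)-\frac1n\sum_{i=1}^n\big(g_{Z_i}(v)-\varrho(v)\big).$$

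Given $X$, the first sum has i.i.d. terms and the second is constant. Thus

$$E(\Delta_n\mid X)=\frac1n\sum_{i=1}^n\big(G(Z_i)-g_{Z_i}(v)\big),$$

$$\operatorname{Var}(\Delta_n\mid X)\le\frac1n\int\big(\hat H(w)-h_w(v)\big)^2g(w)\,dw.$$

Inequality (2.2) with $f(z)=G(z)-g_z(v)$ gives $n\operatorname{Var}E(\Delta_n\mid X)\le Cc\,\delta_n$. With $f(z)=k_b(v-zw)$, for which $\|f\|\le\|k\|/b$ and $E|f(Z_1)|=H(w)\le c$, it gives $\operatorname{Var}\hat H(w)\le Cc\|k\|/(nb)$. Since $\hat H(w)$ has mean $H(w)$, the law of total variance shows that

$$n\operatorname{Var}\Delta_n\le Cc\,\delta_n+\int\operatorname{Var}\hat H(w)\,g(w)\,dw+\varepsilon_n\le Cc\,\delta_n+\frac{Cc\|k\|}{nb}+\varepsilon_n\to0.$$

Finally, under the additional assumptions, (2.1) gives $n(E[\Delta_n])^2\le L^2nb^{2\xi}$ for large $n$, and this tends to zero. □

The first assertion of Theorem 1 shows that, under its assumptions, (1.2) holds *if and only if* the bias (2.1) is $o(n^{-1/2})$. This clarifies the bandwidth condition. Greenwood, Schick and Wefelmeyer state their theorem with $nb^{2\alpha}\to0$, but use $nb^{2\xi}\to0$ both in the proof and in the discussion after it. For $\alpha\le\xi$ the printed condition implies the intended one, so Theorem 1 covers it.

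For $\alpha>\xi$ the printed condition is not sufficient in general. Take the $X_j$ i.i.d. standard normal, the $W_j$ standard exponential, $k$ symmetric, $\alpha=3$ and $b=n^{-1/5}$. Then $nb\to\infty$ and $nb^{2\alpha}\to0$. The functions

$$tg(t)=te^{-t},\qquad th(t)=\frac{t^{1/3}}{3\sqrt\pi}\exp(-t^{2/3}/4)$$

are bounded and continuous. The density $\varrho(t)=E[Z_1^{-1}e^{-t/Z_1}]$ is smooth for $t>0$, so we may take $\xi=1$, and $\varrho''(v)=E[Z_1^{-3}e^{-v/Z_1}]>0$. By Taylor's formula, the bias is asymptotic to $\frac12n^{-2/5}\varrho''(v)\int u^2k(u)\,du$. Hence (1.2) fails.

Two assumptions of the original theorem can be dropped. Symmetry of $k$ was not used in the proof. Continuity of $tg(t)$ and $th(t)$ served only to obtain (2.3), for which convergence at almost all $w$ and $z$ is enough. We have

$$|H(w)-h_w(v)|\le\frac{\|k\|}{b}\int_{|z-v/w|\le b/w}|h(z)-h(v/w)|\,dz.$$

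By Lebesgue's differentiation theorem, $r^{-1}\int_{|z-t|\le r}|h(z)-h(t)|\,dz\to0$ as $r\downarrow0$ for almost all $t$. The right-hand side above therefore tends to zero for almost all $w$. The same argument applies to $G$. Thus Theorem 1 remains true when $tg(t)$ and $th(t)$ are merely bounded.

## References

[1] Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647–671.

[2] Billingsley, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

[3] Dedecker, J. and Saulière, G. (2016). The Mann–Whitney U-statistic for α-dependent sequences. arXiv:1611.06828.

[4] Frees, E. W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* **89**, 517–525.

[5] Giné, E. and Mason, D. M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.* **35**, 1105–1145.

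[6] Greenwood, P. E., Schick, A. and Wefelmeyer, W. (2011). Estimating the inter-arrival time density of Markov renewal processes under structural assumptions on the transition distribution. *Statist. Probab. Lett.* **81**, 277–282.

[7] Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* **7**, 349–382.

[8] Kennedy, E. H. (2022). Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.

[9] Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability.* Springer, London.

[10] Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

[11] Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14**, 1139–1151.

[12] Schick, A. and Wefelmeyer, W. (2013). Uniform convergence of convolution estimators for the response density in nonparametric regression. *Bernoulli* **19**, 2250–2276.
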